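\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{On the Worst-Case Optimal Decoding Delay of\\ DVR-Based and Nonlinear Network Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a given linear network code (LNC) over a discrete valuation ring (DVR), Sun and Li identified the optimal decoding delay with the largest valuation of an invariant factor. Here the delay is minimized over the code as well, and nonlinear and time-variant codes are admitted. Consider zero-error multicast of $q$-ary symbols at the full source rate, on acyclic networks with $N$ receivers, each having a flow through at most $\eta$ coding channels. Every DVR with a residue field of size $q$ gives an LNC of delay at most $2\eta/(q-1)+2\log_2N$. Conversely, once $\eta\ge4$ and $N$ exceeds a polynomial in $\eta$ and $q$, some network forces delay $\Omega(\eta/q)$ on every code. For binary symbols, $\eta\ge2$ and $N\ge3$, the worst-case optimum is $\Theta(\eta+\log N)$, and a network with three receivers and $17L+4$ channels has optimum exactly $\lceil L/3\rceil$. On certain other networks, an unbounded delay of convolutional codes drops to a constant under time-variant encoding or $p$-adic coding.
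\end{abstract}

\section{Introduction}

On an acyclic network, linear network coding delivers the max-flow rate to all receivers of a multicast \cite{LYC,KM}. If the size $q$ of the symbol field is at least the number $N$ of receivers, each message can be coded on its own \cite{Jaggi}, and no receiver has to wait for later symbols. With a smaller alphabet this can be impossible, even for nonlinear codes \cite{LL}. Convolutional network coding (CNC) restores the full rate over any field, including the binary one \cite{EF,PR}, at the price of a \emph{decoding delay}.

CNC is linear over the ring $\FF_q[(D)]$ of rational power series. Li and Sun \cite{LiSun} extended the theory to linear network codes (LNCs) over any discrete valuation ring (DVR), such as the ring $\ZZ_{(p)}$ of rational $p$-adic integers. Sun and Li \cite[Theorems 3 and 7]{SunLi} then showed that the least delay of a linear decoder, time-invariant or not, is the largest valuation of an invariant factor of the received submodule. For CNC such criteria go back to Massey and Sain \cite{MS} and Forney \cite{Forney}; see also \cite{GCS}.

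These results take a linear time-invariant code as given. The design of a CNC of minimal delay is proposed as a research problem in \cite{GCS}. The closest work is that of Guo, Shi, Cai and M\'edard \cite[Theorem 1 and Corollary 2]{GSCM}. They apply the random coding bound of \cite{Ho} to CNC and state a bound on the first decoding time that is logarithmic in the size of the network. Their extension-field argument makes the relevant determinants nonzero, but it does not control their valuations. In the other direction, the only earlier obstructions known to us are alphabet-size bounds such as that of \cite{LL}, whose combination networks force a delay logarithmic in $N$. Three questions thus remain:
\begin{itemize}
\item How can the delay of a code be bounded when the code is nonlinear or time-variant, so that it has no invariant factors?
\item How large can the optimal delay be when the code is also chosen optimally?
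\item Time-variant decoding gains nothing. Can time-variant encoding, or a DVR other than $\FF_q[(D)]$, reduce the delay?
\end{itemize}

Section~\ref{sec:general} answers the first question by an entropy inequality, Theorem~\ref{thm:series}. Section~\ref{sec:upper} constructs DVR-based codes of small delay on all networks, cyclic ones included. On an acyclic network in which every receiver has a flow through at most $\eta$ coding channels, the delay is at most
\[
\frac{2\eta}{q-1}+2\log_2N .
\]
Section~\ref{sec:lower} contains the main result, Theorem~\ref{thm:main}. With polynomially many receivers in $\eta$ and $q$, there are such networks on which \emph{every} $q$-ary code has delay at least
\[
\frac{\lfloor\eta/4\rfloor}{4(q+1)} .
\]
For fixed $q$, $\eta\ge2$, and $N$ above a constant depending on $q$, the worst-case optimum is $\Theta(\eta+\log N)$, both for DVR-based codes and for unrestricted ones. With binary symbols, three receivers already force a delay linear in the number of channels. In particular, the logarithmic bound of \cite{GSCM} cannot hold as a bound on decoding delay. Section~\ref{sec:variant} answers the third question: on suitable networks, either change reduces an unbounded delay to a constant.

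Decoding is always without error and at the full source rate. In the networks that give the linear lower bounds, this rate grows with the network.

\section{Decoding Delay of General Network Codes}\label{sec:general}

A network is a finite directed multigraph whose edges are noiseless channels, each carrying one symbol per unit time. The source has no incoming channels and $\omega$ outgoing ones. Write $In(v)$ for the set of channels entering a node $v$. A \emph{flow} to $v$ is a set of $\omega$ channel-disjoint paths from the source to $v$. Every receiver is assumed to have one. A \emph{coding channel} is a channel whose tail has at least two incoming channels.

Throughout, $\DD$ is a DVR with uniformizer $z$, valuation $\nu$ and a finite residue field of size $q$. As in \cite{LiSun,SunLi}, a $\DD$-LNC consists of coefficients $k_{d,e}\in\DD$ for the adjacent pairs of channels. It is required to be \emph{causal}: every cycle of channels contains a pair whose coefficient is divisible by $z$. The coding vectors $\mathbf f_e\in\DD^\omega$ are the unit vectors on the source channels and satisfy $\mathbf f_e=\sum_dk_{d,e}\mathbf f_d$ elsewhere. For source data $\mathbf m\in\DD^\omega$, channel $e$ carries $\mathbf m\cdot\mathbf f_e$. The vectors $\mathbf f_e$, $e\in In(v)$, span the \emph{received submodule} at $v$.

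Fix representatives of $\DD/z\DD$, and expand every element of $\DD$ in powers of $z$ with these as digits. The digit of $z^t$ is the symbol at time $t$. On an acyclic network, a $\DD$-LNC is then an instance of the following notion.

\begin{definition}\label{def:code}
Let $\Sigma$ be an alphabet of size $q\ge2$, and let the source generate messages $m_0,m_1,\ldots\in\Sigma^\omega$. A \emph{$q$-ary code} on an acyclic network gives the symbol on each channel at each time $t$ as an arbitrary function of the symbols entering its tail at times $0,\ldots,t$. For a source channel it is a function of $m_0,\ldots,m_t$. A node $v$ \emph{decodes with delay $\delta$} if every $m_t$ is a function of the symbols on $In(v)$ at times $0,\ldots,t+\delta$. The code \emph{has delay $\delta$} if all receivers decode with delay $\delta$.
\end{definition}

The same notion of decoding applies to a $\DD$-LNC on a cyclic network. We first record the routine extension of the theorem of Sun and Li to arbitrary decoders.

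\begin{proposition}\label{prop:linear}
Under a $\DD$-LNC, a node decodes with delay $\delta$ if and only if its received submodule contains $z^\delta\DD^\omega$, that is, the submodule has rank $\omega$ and all its invariant factors have valuation at most $\delta$.
\end{proposition}

\begin{proof}
Put $\mathbf F=[\mathbf f_e]_{e\in In(v)}$. If the condition holds, then $\mathbf F\mathbf A=z^\delta\mathbf I$ for some $\mathbf A$ over $\DD$. Hence $\mathbf m\mathbf F$ modulo $z^{t+\delta+1}$ determines $\mathbf m$ modulo $z^{t+1}$. If it fails, the Smith form of $\mathbf F$ gives a row vector $\mathbf u\not\equiv0\pmod z$ with $\mathbf u\mathbf F\equiv0\pmod{z^{\delta+1}}$. The data $\mathbf 0$ and $\mathbf u$ differ in $m_0$ and cannot be distinguished up to time $\delta$.
\end{proof}

When linear maps act in series, the valuations of their determinants add. The next theorem is a substitute for this fact that holds for all codes.

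Take the messages to be independent and uniform, and measure entropy to base $q$. For a tuple $A$ of channels, $A(t)$ denotes its symbols at time $t$, and $A^{<t}$ and $A^{\le t}$ denote the corresponding initial segments. Say that $A$ \emph{determines} $B$ if $B^{\le t}$ is a function of $A^{\le t}$ for every $t$. The \emph{loss} of a map $\varphi:\Sigma^r\times\Sigma^{\omega-r}\to\Sigma^r$ is
\[
\ell(\varphi)=H\bigl(X\mid Z,\varphi(X,Z)\bigr),\qquad (X,Z)\text{ uniform on }\Sigma^r\times\Sigma^{\omega-r}.
\]

\begin{theorem}\label{thm:series}
Let $v$ decode with delay $\delta$ under a $q$-ary code. Let $S$ be a tuple of $\omega-r$ channels and $U_0,\ldots,U_n$ tuples of $r$ channels. Assume that $(S,U_n)$ determines $In(v)$ and that, for $1\le k\le n$ and $t\ge0$,
\[
U_k(t)=\varphi_{k,t}\bigl(U_{k-1}(t),S(t)\bigr),
\]
where the map $\varphi_{k,t}:\Sigma^r\times\Sigma^{\omega-r}\to\Sigma^r$ is selected by the past $W_{k,t}=(S,U_{k-1})^{<t}$. Then
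\begin{equation}\label{eq:series}
\limsup_{t\to\infty}\ \sum_{k=1}^n\EE\,\ell(\varphi_{k,t})\le r\delta .
\end{equation}
\end{theorem}

Maps $\varphi_{k,t}$ of this kind exist exactly when $(S,U_{k-1})$ determines $U_k$. We call them \emph{one-step maps}.

\begin{proof}
From $(S,U_n)^{\le t}$ one can compute $m_0,\ldots,m_{t-\delta}$, and hence all but at most $r\delta$ symbols of $U_0^{\le t}$. Since $U_k^{\le t}$ is a function of $(S,U_{k-1})^{\le t}$,
\begin{align}
r\delta&\ge H(U_0^{\le t}\mid S^{\le t},U_n^{\le t})
=H(U_0^{\le t}\mid S^{\le t})-H(U_n^{\le t}\mid S^{\le t})\notag\\
&=\sum_{k=1}^nH(U_{k-1}^{\le t}\mid S^{\le t},U_k^{\le t})
\ \ge\ \sum_{k=1}^nH\bigl(U_{k-1}(t)\mid W_{k,t},S(t),U_k(t)\bigr).\label{eq:chain}
\end{align}
The last step uses that $U_k^{<t}$ is a function of $W_{k,t}$.

Fix $k$. The pair $(S,U_{k-1})$ determines $In(v)$, so $H(W_{k,t})\ge\omega(t-\delta)$. By the chain rule, the nonnegative numbers
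\[
\varepsilon_t=\omega-H\bigl(U_{k-1}(t),S(t)\mid W_{k,t}\bigr)
\]
have sum at most $\omega\delta$, and therefore tend to $0$. Now $\varepsilon_t$ is the mean divergence from the uniform law of the conditional law of $(U_{k-1}(t),S(t))$ given $W_{k,t}$. By Pinsker's inequality, this conditional law tends to the uniform law in probability. There are finitely many maps $\varphi$, and for each of them $H(X\mid Z,\varphi(X,Z))$ is a bounded continuous function of the law of $(X,Z)$. Thus the $k$th term on the right of \eqref{eq:chain} is $\EE\,\ell(\varphi_{k,t})+o(1)$.
\end{proof}

\begin{example}
Under a $\DD$-LNC, suppose that $U_k=U_{k-1}\mathbf T_k+S\,\mathbf T'_k$ for matrices over $\DD$. Each one-step map is then affine over the residue field, and its loss is the corank of $\mathbf T_k$ modulo $z$. So \eqref{eq:series} bounds the sum of these coranks by $r\delta$.
\end{example}

\section{Achievable Decoding Delay of DVR-Based LNC}\label{sec:upper}

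In this section the network may have cycles. Prescribe an integer \emph{latency} $\tau(d,e)\ge0$ for every adjacent pair, with a positive sum around every cycle of channels. On an acyclic network one may take $\tau=0$. The latency of a flow is the sum of $\tau$ over all consecutive pairs on its paths. The proof below uses random coefficients and the bordered determinant of Ho et al.\ \cite{Ho}, and estimates the valuation of that determinant.

\begin{theorem}\label{thm:upper}
Suppose that each of $N$ receivers $v$ has a flow of latency $\lambda_v$ with at most $\eta$ coding channels. Then there is a $\DD$-LNC, with $k_{d,e}$ divisible by $z^{\tau(d,e)}$ for all $(d,e)$, under which each $v$ decodes with delay at most
\[
\lambda_v+\frac{2\eta}{q-1}+2\log_2N .
\]
\end{theorem}

\begin{proof}
Put $k_{d,e}=z^{\tau(d,e)}x_{d,e}$. If $e$ is not a coding channel, set $x_{d,e}=1$. Draw the other $x_{d,e}$ independently from the completion of $\DD$, with independent uniform digits. Let $\beta=3/2$. For such a random $x$ and any fixed $c$ in the fraction field of the completion,
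\begin{equation}\label{eq:moment}
\EE\,\beta^{\nu(x+c)}\le\sum_{j\ge0}\Bigl(1-\frac1q\Bigr)\Bigl(\frac\beta q\Bigr)^j=\frac{q-1}{q-\beta}=:\gamma .
\end{equation}
Indeed, equality holds if $\nu(c)\ge0$, and otherwise $\nu(x+c)<0$ while $\gamma>1$.

Let $\mathbf K=[k_{d,e}]$, with zeros at nonadjacent pairs. Modulo $z$, every principal submatrix of $\mathbf K$ is nilpotent. Hence every principal minor of $\mathbf I-\mathbf K$ is a unit. Fix $v$ and its flow. Let the rows of $\mathbf J$ be the indicator vectors of the source channels, and let the columns of $\mathbf B$ be those of the last channels of the flow. The coding vectors of these last channels form the square matrix $\mathbf F_v=\mathbf J(\mathbf I-\mathbf K)^{-1}\mathbf B$, and
\[
P_v:=\det\begin{bmatrix}\mathbf I-\mathbf K&\mathbf B\\ \mathbf J&\mathbf 0\end{bmatrix}
=\pm\det(\mathbf I-\mathbf K)\det\mathbf F_v .
\]
Thus $\nu(P_v)=\nu(\det\mathbf F_v)$, and $P_v$ has degree at most one in each variable.

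Let $x_1,\ldots,x_s$, where $s\le\eta$, be the random variables on consecutive pairs of the flow. We claim that the coefficient of $x_1\cdots x_s$ in $P_v$ has valuation $\lambda_v$, whatever the values of the other variables. Consider a nonzero term of the Leibniz expansion that contains $x_1\cdots x_s$. It matches the border columns with the rows of the last channels, and the border rows with the columns of the source channels. Walk backwards along a path of the flow. Suppose that $e$ has predecessor $d$ on the path and that row $e$ is already matched with another column. Then column $e$ is matched with row $d$. For a coding channel this holds because the term contains $x_{d,e}$. For any other channel it holds because column $e$ vanishes outside rows $e$ and $d$. The rows and columns left over are those of the channels off the flow. So the coefficient is $\pm z^{\lambda_v}$ times a principal minor of $\mathbf I-\mathbf K$, which proves the claim.

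Condition on the other variables. Let $Q_j$ be the coefficient of $x_{j+1}\cdots x_s$ in $P_v$ after $x_1,\ldots,x_j$ have been substituted. Then $\nu(Q_0)=\lambda_v$ and $Q_s=P_v$. Almost surely $Q_{j-1}\ne0$ and $Q_j=Q_{j-1}(x_j+c_j)$, where $c_j$ depends only on $x_1,\ldots,x_{j-1}$. Applying \eqref{eq:moment} $s$ times gives $\EE\,\beta^{\nu(P_v)-\lambda_v}\le\gamma^\eta$. Summing over $v$, we find one outcome in which every receiver satisfies
\[
\nu(P_v)-\lambda_v\le\frac{\eta\ln\gamma+\ln N}{\ln\beta}\le\frac{2\eta}{q-1}+2\log_2N .
\]
Here $\ln\gamma=-\ln\bigl(1-\frac1{2(q-1)}\bigr)\le\frac{\ln2}{q-1}$ by convexity, and $\ln2/\ln\beta<2$.

Truncating the $x_{d,e}$ at a high enough order puts them in $\DD$ and preserves these finitely many valuations. The adjugate of $\mathbf F_v$ shows that the received submodule contains $z^{\nu(P_v)}\DD^\omega$, so Proposition~\ref{prop:linear} applies.
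\end{proof}

\section{Optimal Decoding Delay over All Codes}\label{sec:lower}

The networks in the rest of the paper are acyclic, and are specified by \emph{streams}. A stream is a channel whose head has no other incoming channel. The source channels are streams. Every other stream has a list of earlier streams as its \emph{parents}, and is the only outgoing channel of a node that has one link from the head of each parent. A receiver has one link from the head of each of the $\omega$ streams that it \emph{hears}. The coding channels are thus the streams with at least two parents.

Whatever a code computes on a link can be computed at the head of that link instead, and this preserves $\DD$-linearity. We therefore assume that links copy their streams. Once the past of its parents is fixed, the present symbol of a stream is a function of their present symbols. We call this function its \emph{encoding function} at time $t$.

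In the first network, auxiliary source streams allow a receiver to treat a branch as known. They play the role of the link failures in \cite{KM}.

\begin{theorem}\label{thm:three}
For every $L\ge1$ there is an acyclic network with three receivers and $17L+4$ channels, $3L$ of them coding channels, on which the least delay of a binary code is exactly $\lceil L/3\rceil$. This delay is attained by a $\DD$-LNC for every $\DD$ with $q=2$.
\end{theorem}

\begin{proof}
The source streams are $g_0$ and $w_k,w'_k$ for $1\le k\le L$. Stage $k$ adds a stream $e_k$ with parents $g_{k-1},w_k$, a stream $e'_k$ with parents $g_{k-1},w'_k$, and a stream $g_k$ with parents $e_k,e'_k$. Receiver $j$ hears $g_L$ and $S_j$, where
\[
S_1=(w_k,e'_k)_{k\le L},\qquad S_2=(e_k,w'_k)_{k\le L},\qquad S_3=(w_k,w'_k)_{k\le L}.
\]
There are $5L+1$ streams and $12L+3$ links. Each receiver has a flow: one path runs from $g_0$ to $g_L$ avoiding $S_j$, and the others lead from the $w_k,w'_k$ to $S_j$.

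Take a binary code of delay $\delta$. Fix $k$, $t$ and the past. Let $\psi,\psi',\chi$ be the encoding functions of $e_k,e'_k,g_k$. For the three receivers, one-step maps from $g_{k-1}$ to $g_k$ are
\[
\chi\bigl(\psi(x,w),e'\bigr),\qquad \chi\bigl(e,\psi'(x,w')\bigr),\qquad \chi\bigl(\psi(x,w),\psi'(x,w')\bigr).
\]
The $j$th of these is selected by the past of $(S_j,g_{k-1})$. Its loss is $1-s_j$, where $s_j$ is the probability that flipping $x$ flips the value when the other arguments are uniform.

Let $\alpha,\alpha'$ be the corresponding probabilities for $\psi,\psi'$, and let $\mu,\mu'$ be those for the two arguments of $\chi$. Then $s_1=\alpha\mu$ and $s_2=\alpha'\mu'$. If $\chi$ is the exclusive-or or its negation, then
\[
s_1+s_2+s_3=\alpha+\alpha'+\alpha(1-\alpha')+\alpha'(1-\alpha)=2-2(1-\alpha)(1-\alpha')\le2 .
\]
Every other Boolean function of two variables has $\mu+\mu'\le1$, and again $s_1+s_2+s_3\le2$. So the three losses add up to at least $1$ at every stage. Summing \eqref{eq:series} over the receivers, with $r=1$ and $U_k=g_k$, gives $3\delta\ge L$.

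For achievability, put $e_k=g_{k-1}+w_k$, $e'_k=g_{k-1}+w'_k$ and $g_k=a_ke_k+b_ke'_k$. Modulo the $\DD$-span of $S_j$, the stream $g_k$ is $g_{k-1}$ multiplied by $a_k$, $b_k$ or $a_k+b_k$, for $j=1,2,3$ respectively. Let $(a_k,b_k)$ cycle through $(z,1)$, $(1,z)$ and $(1,z-1)$. At each stage one multiplier is $z$ and the other two are units. Hence every received submodule contains $z^{\lceil L/3\rceil}g_0$. All source streams are $\DD$-linear combinations of $g_0$ and $S_j$, so Proposition~\ref{prop:linear} gives delay $\lceil L/3\rceil$.
\end{proof}

For general $q$ a different stage is needed. Put
\[
M=12(q+1),\qquad \kappa=\binom M2 ,
\]
and number the two-element subsets of $\{1,\ldots,M\}$ by $a=1,\ldots,\kappa$. A \emph{fan} consists of a pair $U$ of streams and of streams $y_1,\ldots,y_M$, each having the pair $U$ as parents. If $\{i,j\}$ is the $a$th subset, write $Y_a=(y_i,y_j)$.

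\begin{lemma}\label{lem:fan}
Let $X$ be uniform on $\Sigma^2$. For any maps $f_1,\ldots,f_M:\Sigma^2\to\Sigma$, the average of $H(X\mid f_i(X),f_j(X))$ over all $i\ne j$ is at least $1/(2(q+1))$.
\end{lemma}

\begin{proof}
If the fiber of $f_i$ through $x$ has $n$ points, choose a set $A_i(x)$ of $\min(n-1,q-1)$ points of that fiber other than $x$. A fiber with $n\ge q$ contributes $(q-1)n$ to $\sum_x|A_i(x)|$. A fiber with $n<q$ contributes $n(n-1)\ge(q-1)n-q^2/4$, and there are at most $q-1$ such fibers. Therefore
\[
\sum_x|A_i(x)|\ge\tfrac34(q-1)q^2 .
\]
Let $c(x,x')$ count the indices $i$ with $x'\in A_i(x)$. Its mean over the $q^2(q^2-1)$ ordered pairs $x\ne x'$ is at least $3M/(4(q+1))=9$. By convexity, the mean of $c(c-1)$ is at least $72$. So the mean of $|A_i(x)\cap A_j(x)|$ over $x$ and $i\ne j$ is at least
\[
\frac{72(q^2-1)}{M(M-1)}\ge\frac{q-1}{2(q+1)} .
\]
Finally, $H(X\mid f_i(X),f_j(X))$ is at least the mean over $x$ of $\log_q(1+|A_i(x)\cap A_j(x)|)$, and $\log_q(1+s)\ge s/(q-1)$ for $0\le s\le q-1$.
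\end{proof}

In a fan, the encoding functions of $y_i$ and $y_j$ form a one-step map from $U$ to $Y_a$. It is selected by the past of $U$ alone, so it can be used with any $S$ in Theorem~\ref{thm:series}. By Lemma~\ref{lem:fan}, at every time and for every past,
\begin{equation}\label{eq:fan}
\sum_{a=1}^\kappa\ell(U\to Y_a)\ge\frac{\kappa}{2(q+1)} .
\end{equation}
We now put fans in series in two ways. The first keeps the number of receivers bounded, and the second keeps the flows short. The second uses steps in convex position to rule out detours, a device that goes back to Behrend \cite{Behrend} and was used for layered digraphs by Hesse \cite{Hesse}.

\begin{theorem}\label{thm:fans}
For all integers $q\ge2$ and $L\ge1$, there is an acyclic network of each of the following kinds on which every $q$-ary code has delay at least $L/(4(q+1))$:
\begin{enumerate}
\item[(a)] with $O(q^3L)$ channels and $\kappa$ receivers, each having a flow with at most $(M+4)L$ coding channels;
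\item[(b)] with $L^2\kappa^5$ receivers, each having a flow with at most $4L$ coding channels.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take fans $(U^k,y^k_1,\ldots,y^k_M)$ for $1\le k\le L$. The source streams are the pair $U^1$ and streams $w^k_i$ for $k<L$ and $i\le M$. For $k<L$, add streams $e^k_i$ with parents $y^k_i,w^k_i$, and give both streams of $U^{k+1}$ the parents $e^k_1,\ldots,e^k_M$. Receiver $a$, corresponding to $\{i,j\}$, hears $Y^L_a$ and
\[
S_a=\bigl(w^k_i,\ w^k_j,\ e^k_l\ :\ k<L,\ l\notin\{i,j\}\bigr).
\]
It has a flow in which two paths run from $U^1$ through the branches $i$ and $j$ of all fans, and the others lead from the $w^k_l$ to $S_a$. The stated counts follow.

The pair $(S_a,Y^k_a)$ determines all $e^k_l$, and hence $U^{k+1}$. So Theorem~\ref{thm:series} applies with $r=2$ to the sequence $U^1,Y^1_a,\ldots,U^L,Y^L_a$. Sum over $a$, retain only the losses inside fans, and use \eqref{eq:fan}. For a code of delay $\delta$ this gives $2\delta\kappa\ge L\kappa/(2(q+1))$.

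(b) Put $n=L\kappa^2$ and $\mathbf d_a=(a,a^2)$ for $1\le a\le\kappa$. Take one fan for each $1\le k\le L$ and $\mathbf p\in(\ZZ/n\ZZ)^2$, with pairs $U^{k,\mathbf p}$ and $Y^{k,\mathbf p}_a$. The source streams are the pairs $U^{1,\mathbf p}$. Both streams of $U^{k+1,\mathbf p}$ have as parents all the pairs $Y_b^{k,\mathbf p-\mathbf d_b}$, $1\le b\le\kappa$.

There is a receiver for each $(\mathbf p,a)$, so there are $n^2\kappa=L^2\kappa^5$ receivers. The \emph{line} of this receiver consists of the fans $(k,\mathbf p_k)$, where $\mathbf p_k=\mathbf p+(k-1)\mathbf d_a$. It hears $Y_a^{L,\mathbf p_L}$ and the tuple $S$ of all source streams outside $U^{1,\mathbf p}$. Two paths along the line, together with the direct paths through $S$, form a flow with $4L-2$ coding channels.

We claim that $(S,Y_a^{k,\mathbf p_k})$ determines $U^{k+1,\mathbf p_{k+1}}$ for $k<L$. Suppose that a stream in the $b$th parent pair of $U^{k+1,\mathbf p_{k+1}}$ descends from $U^{1,\mathbf p}$. Then
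\[
\mathbf d_{a_1}+\cdots+\mathbf d_{a_k}\equiv k\mathbf d_a\pmod n
\]
for some $a_1,\ldots,a_k$ with $a_k=b$. All coordinates on both sides lie in $[0,n)$, so equality holds over the integers. Consequently
\[
\sum_{j=1}^k(a_j-a)^2=ka^2-2a\cdot ka+ka^2=0,
\]
and $b=a$. Every other parent therefore descends only from source streams in $S$, which proves the claim.

Apply Theorem~\ref{thm:series} with $r=2$ along each line, and sum over the receivers. For each $a$, each of the $Ln^2$ fans lies on the line of exactly one receiver of the form $(\mathbf p,a)$. Thus \eqref{eq:fan} gives $2\delta n^2\kappa\ge Ln^2\kappa/(2(q+1))$.
\end{proof}

Consider all acyclic networks with at most $N$ receivers, each having a flow with at most $\eta$ coding channels. Let $\delta_q(\eta,N)$ be the supremum, over these networks, of the least delay of a $q$-ary code. Define $\delta_\DD(\eta,N)$ in the same way with $\DD$-LNCs only.

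\begin{theorem}\label{thm:main}
Let $\DD$ be a DVR with a residue field of size $q$.
\begin{enumerate}
\item[(a)] For all $\eta\ge0$ and $N\ge1$,
\[
\delta_q(\eta,N)\le\delta_\DD(\eta,N)\le\frac{2\eta}{q-1}+2\log_2N .
\]
\item[(b)] If $\eta\ge4$ and $N\ge\eta^2\kappa^5$, then
\[
\delta_q(\eta,N)\ge\frac{\lfloor\eta/4\rfloor}{4(q+1)} .
\]
If also $N\le2^{\eta/q}$, then $\delta_q(\eta,N)$ and $\delta_\DD(\eta,N)$ both lie between $\eta/(42q)$ and $6\eta/q$.
\item[(c)] Fix $q$. On the range $\eta\ge2$, $N\ge\kappa$, both quantities are $\Theta(\eta+\log N)$ as $\eta+N\to\infty$. For $q=2$ this holds on the range $\eta\ge2$, $N\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:upper} with $\tau=0$. Part (b) follows from (a) and Theorem~\ref{thm:fans}(b) with $L=\lfloor\eta/4\rfloor\ge\eta/7$.

For (c), Theorem~\ref{thm:fans}(a) gives the lower bound $\lfloor\eta/(M+4)\rfloor/(4(q+1))$ when $N\ge\kappa$. Theorem~\ref{thm:three} gives $\lfloor\eta/3\rfloor/3$ when $q=2$ and $N\ge3$. It remains to give a bound logarithmic in $N$, for which we adapt the counting argument of \cite{LL}.

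Take two source streams and $n=\lceil\sqrt N\rceil$ streams $y_i$ that have both as parents. Add a receiver for each pair of the $y_i$. There are at most $N$ receivers, and each has a flow with two coding channels. Run a code of delay $\delta$ on two independent uniform message sequences. Let $A_i$ be the event that the two runs agree on $y_i$ at times $0,\ldots,2\delta$. Let $B$ be the event that they agree on $m_0,\ldots,m_\delta$. Then $\Pr(A_i)\ge q^{-2\delta-1}$ and $\Pr(B)=q^{-2\delta-2}$. By decodability the events $A_i\setminus B$ are disjoint, and each has probability at least $q^{-2\delta-2}$. Hence $n\le q^{2\delta+2}$, and $\delta\ge\frac14\log_qN-1$.
\end{proof}

For $N\le q$ the optimum is $0$: an $\FF_q$-linear solution exists \cite{Jaggi}, and any lift of it to $\DD$ has delay $0$. So the condition $N\ge3$ in the binary case cannot be relaxed.

\section{Time-Variant Encoding and the Choice of DVR}\label{sec:variant}

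In the ranges of Theorem~\ref{thm:main}, all DVRs with the same residue field size attain the optimal worst-case order. On an individual network the situation is different.

Let $\mathcal F$ be a nonempty family of nonempty subsets of $\{1,\ldots,n\}$, and fix $I_0\in\mathcal F$. Say that $\DD$ \emph{levels $\mathcal F$ at height $u$} if there are $b_1,\ldots,b_n\in\DD$ such that all sums $\sum_{i\in I}b_i$, $I\in\mathcal F$, have the same finite valuation $u$.

For $L$ a power of $2$, define a network $\mathcal N(\mathcal F,L)$ as follows. The source streams are $x_0,\ldots,x_L$ and $w_{k,i}$ for $1\le k\le L$, $1\le i\le n$. A stream $e_{k,i}$ has parents $x_{k-1},w_{k,i}$, and a stream $c_k$ has parents $e_{k,1},\ldots,e_{k,n},x_k$. Let $h$ range over the rows of an $L\times L$ Hadamard matrix and their negatives. Given $I\in\mathcal F$ and $h$, put $I_k=I$ if $h_k=1$ and $I_k=I_0$ otherwise, and let
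\[
S(I,h)=\bigl(c_k,\ \ w_{k,i}\ (i\in I_k),\ \ e_{k,i}\ (i\notin I_k)\bigr)_{1\le k\le L}.
\]
One receiver hears $S(I,h)$ and $x_0$, and another hears $S(I,h)$ and $x_L$. Both have flows: the first reaches $c_k$ from $x_k$, and the second reaches it from $x_{k-1}$ through some $e_{k,i}$ with $i\in I_k$. For fixed $\mathcal F$ the network has $O(L^2)$ channels, and no path contains more than two coding channels.

\begin{lemma}\label{lem:level}
If $\DD$ levels $\mathcal F$ at height $u$, then $\mathcal N(\mathcal F,L)$ has a $\DD$-LNC of delay $u$. If $\DD$ levels $\mathcal F$ at no height, then every $\DD$-LNC on it has delay at least $\frac12\sqrt{L/|\mathcal F|}$.
\end{lemma}

\begin{proof}
Identify streams with their coding vectors. In the first case put $e_{k,i}=x_{k-1}+w_{k,i}$ and $c_k=\sum_ib_ie_{k,i}+z^ux_k$. For each $k$, every received submodule contains $z^u(x_k+\theta x_{k-1})$ for some unit $\theta$. Starting from either $x_0$ or $x_L$, it therefore contains all $z^ux_k$, and then all $z^uw_{k,i}$. Proposition~\ref{prop:linear} gives delay $u$.

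In the second case take a $\DD$-LNC of delay $\delta$, say
\[
e_{k,i}=a_{k,i}x_{k-1}+a'_{k,i}w_{k,i},\qquad c_k=\sum_ib_{k,i}e_{k,i}+b'_kx_k .
\]
Put $\sigma_k(I)=\sum_{i\in I}a_{k,i}b_{k,i}$. Fix $(I,h)$. Subtracting multiples of the other members of $S(I,h)$ turns $c_k$ into $\sigma_k(I_k)x_{k-1}+b'_kx_k$. By decodability, these $L$ vectors are linearly independent together with $x_0$, and also together with $x_L$. Hence all $b'_k$ and all $\sigma_k(I_k)$ are nonzero. Modulo the span of $S(I,h)$ over the fraction field, $x_0$ is nonzero and
\[
x_L\equiv\rho(I,h)\,x_0,\qquad\text{where }\ \rho(I,h)=\prod_{k=1}^L\frac{-\sigma_k(I_k)}{b'_k}.
\]
By Proposition~\ref{prop:linear}, the first received submodule contains $z^\delta x_L$ and the second contains $z^\delta x_0$. So $z^\delta\rho(I,h)^{\pm1}\in\DD$, that is,
\begin{equation}\label{eq:rho}
|\nu(\rho(I,h))|\le\delta .
\end{equation}

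As $(I,h)$ was arbitrary, every $\sigma_k(I)$ is nonzero. Since $\DD$ does not level $\mathcal F$, for each $k$ some $I$ has $\nu(\sigma_k(I))\ne\nu(\sigma_k(I_0))$. Choose an $I$ that serves at least $L/|\mathcal F|$ values of $k$. The integer vector with entries $\varepsilon_k=\nu(\sigma_k(I))-\nu(\sigma_k(I_0))$ then has $\|\varepsilon\|_2^2\ge L/|\mathcal F|$. As in the usual discrepancy bound for Hadamard matrices, orthogonality gives a row $h$ with $|\langle h,\varepsilon\rangle|\ge\|\varepsilon\|_2$. But
\[
\langle h,\varepsilon\rangle=\nu(\rho(I,h))-\nu(\rho(I,-h)),
\]
whose absolute value is at most $2\delta$ by \eqref{eq:rho}.
\end{proof}

\begin{theorem}\label{thm:separation}
Let $L$ range over the powers of $2$.
\begin{enumerate}
\item[(a)] For every prime power $q$, there are acyclic networks with $O_q(L^2)$ channels on which an $\FF_q$-linear time-variant code has delay $2$, while every LNC over every DVR with a residue field of size $q$ has delay at least $\sqrt L/(2q)$.
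\item[(b)] For every prime $p$, there are acyclic networks with $O_p(L^2)$ channels on which a $\ZZ_{(p)}$-LNC has delay $1$, while every $\FF_p[(D)]$-LNC has delay $\Omega_p(\sqrt L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\mathcal F$ consist of the nonempty intervals in $\{1,\ldots,q\}$, so that $|\mathcal F|\le q^2$. Suppose that $b_1,\ldots,b_q$ level it at height $u$. Then the $q+1$ elements $z^{-u}(b_1+\cdots+b_j)$, $0\le j\le q$, lie in $\DD$ and are distinct modulo $z$. This is impossible, and Lemma~\ref{lem:level} gives the lower bound.

For the time-variant code, use a basis of $\FF_{q^2}$ over $\FF_q$ to read the symbols at times $2s$ and $2s+1$ as one block in $\FF_{q^2}$. Choose distinct $\theta_0,\ldots,\theta_q\in\FF_{q^2}$. Send $e_{k,i}=x_{k-1}+w_{k,i}$ symbol by symbol. On $c_k$, send the $s$th block of
\[
x_k+\sum_{i=1}^q(\theta_i-\theta_{i-1})e_{k,i}
\]
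at times $2s+1$ and $2s+2$. The coefficients have a nonzero sum over every interval. So by time $2s+2$ a receiver knows, for every $k$, the $s$th block of $x_k+\theta x_{k-1}$ for a known $\theta\ne0$. Starting from $x_0$ or $x_L$, it recovers that block of every $x_k$, and then of every $w_{k,i}$.

(b) Let $\mathcal F$ consist of the $p$-element subsets of $\{1,\ldots,p^2\}$. Taking all $b_i=1$ levels it over $\ZZ_{(p)}$ at height $1$. Over $\FF_p[(D)]$, take any $b_1,\ldots,b_{p^2}$ and any $u$. Some $p$ of the $b_i$ have the same coefficient of $D^u$, so their sum does not have valuation $u$. Both assertions now follow from Lemma~\ref{lem:level}.
\end{proof}

Part (a) shows that the equivalence of time-invariant and time-variant decoding in \cite[Theorem 7]{SunLi} has no counterpart for encoding. Part (b) shows that the passage from CNC to general DVRs in \cite{LiSun} can reduce the delay by an unbounded factor at the same alphabet size.

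\section{Summary}

Invariant factors give the optimal decoding delay of a fixed DVR-based LNC. This paper has treated the optimum over all codes, with Theorem~\ref{thm:series} taking the place of the invariant factors for nonlinear and time-variant ones. For a fixed residue field size $q$, $\eta\ge2$ and at least $\kappa$ receivers (three in the binary case), the worst-case optimum on acyclic networks is $\Theta(\eta+\log N)$. In the range $\eta^2\kappa^5\le N\le2^{\eta/q}$, $\eta\ge4$, it is $\Theta(\eta/q)$ with absolute constants. Every DVR with a residue field of size $q$ attains these orders, although on particular networks time-variant encoding or a change of DVR gives an unbounded improvement. The exact leading constant, and the worst-case order when the rate $\omega$ is held fixed, are not determined here.

\end{document}
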